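\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[A Short Proof for Long Latency Periods]{A Short Proof of the Strong Law for Long Latency Periods in a Cloud Server}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A cloud server whose customer population grows like a power of time has a non-stationary workload. Ghosh and Ghosh proved a strong law for the long latency periods of such a server by way of a uniform large deviation principle. In their model the customers share a moving average with absolutely summable coefficients and innovations having all exponential moments, and each customer adds independent light-tailed noise. We give a short proof of this law. A single Chernoff bound shows that, almost surely, workload averages over segments of at least logarithmic length are eventually uniformly close to ordinary averages of an i.i.d.\ sequence. Cram\'er's theorem and the Borel--Cantelli lemma do the rest. The steepness assumption of the original theorem is not needed.
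\end{abstract}

\maketitle

{\bf AMS Subject Classification:} Primary 60F15, Secondary 60F10, 60G50

\section{Introduction}\label{sec:intro}

A cloud provider places many customers on one server and counts on their demands not peaking together. When the total demand does exceed capacity, everyone on the server is slowed down, and the customers are said to suffer \emph{latency}. A provider who wants to offer a service guarantee needs to know how long the worst such period up to time $t$ will be, and how soon a period of a given length $r$ will first occur.

These are questions about the \emph{long strange segments} of the workload, that is, long stretches of time over which its average is far from its mean. \citet{GG} answered them for a server whose population grows like $t^\alpha$ and whose customers are driven by a common short-memory moving average with all exponential moments. Their main theorem says that the longest period grows like $\log t$ and that the waiting time grows exponentially in $r$, with constants given by a Fenchel--Legendre transform.

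The growth of the population is what makes the problem non-standard, since segments of equal length no longer have equal distributions. The proof in \citet{GG}, the only one we know of, meets this difficulty by finding the large deviation rate of every segment. It develops a uniform version of the G\"artner--Ellis theorem, verifies its hypotheses for the workload, and obtains a family of rate functions indexed by the position of the segment. Three further lemmas, one of them based on the Lorenz order, compare these functions with their limit, and a truncation of the moving average supplies independent blocks.

The strong law does not require these rates. This note offers the following.
\begin{enumerate}[a)]
\item We show that the workload averages can be replaced, almost surely and on all relevant segments at once, by unweighted averages of one i.i.d.\ sequence (Theorem~\ref{thm:compare}). The same estimate removes the growth of the population, the serial dependence and the individual noise.
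\item We deduce the full strong law (Theorem~\ref{thm:main}). The only large deviation result used is Cram\'er's theorem for i.i.d.\ real random variables.
\item We dispense with the steepness assumption of \citet{GG}, so that bounded innovations, for instance, are now covered.
\end{enumerate}
The uniform large deviation principle of \citet{GG} is a separate result, which we neither use nor reprove.

Section~\ref{sec:model} contains the model, the theorem and an account of earlier work. The comparison with an i.i.d.\ sequence is proved in Section~\ref{sec:compare}, and the strong law in Section~\ref{sec:proof}.

\section{Workload Model and Main Result}\label{sec:model}

We keep the model and notation of \citet{GG}. There are $K$ groups of customers. At time $t\ge1$ the $i$th group has
\[
 n_i(t)=c_i\lfloor t^\alpha\rfloor
\]
members, where $\alpha>0$ and $c_1,\ldots,c_K$ are positive integers. The workload of the $j$th member of the $i$th group differs from its mean by
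\[
 X_{i,j}(t)=\beta_i\cdot Z(t)+\varepsilon_{i,j}(t),
 \qquad\text{where}\quad Z(t)=\sum_{s\in\mathbb Z}\phi_s\,\xi(t-s).
\]
Here $\beta_i\in\mathbb R^K$, and the real coefficients $\phi_s$ satisfy $\sum_s|\phi_s|<\infty$. The innovations $(\xi(t),t\in\mathbb Z)$ are i.i.d.\ centered random vectors in $\mathbb R^K$ with
\[
 \Lambda_\xi(\eta):=\log E\big[e^{\eta\cdot\xi(0)}\big]<\infty\qquad\text{for all }\eta\in\mathbb R^K.
\]
The noise variables $\varepsilon_{i,j}(t)$ are i.i.d., centered and independent of the innovations, and their log-moment generating function $\Lambda_\varepsilon$ is finite in a neighborhood of $0$. Put
\[
 \phi=\sum_{s}\phi_s,\qquad C=\sum_{i=1}^Kc_i,\qquad \bar\beta=\frac1C\sum_{i=1}^Kc_i\beta_i .
\]

For integers $0\le k<l$, the \emph{segment} $(k,l)$ consists of the times $k+1,\ldots,l$. The average deviation of the workload over this segment is
\[
 \bar X(k,l)=\frac{\sum_{t=k+1}^l\sum_{i=1}^K\sum_{j=1}^{n_i(t)}X_{i,j}(t)}{\sum_{t=k+1}^l\sum_{i=1}^Kn_i(t)} .
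\]
For a measurable set $A\subset\mathbb R$ and positive integers $t$ and $r$, let
\begin{align*}
 R_t(A)&=\sup\big\{l-k:\ 0\le k<l\le t,\ \bar X(k,l)\in A\big\},\\
 T_r(A)&=\inf\big\{l:\ \bar X(k,l)\in A\text{ for some }0\le k\le l-r\big\}.
\end{align*}
We use the conventions $\sup\emptyset=0$, $\inf\emptyset=\infty$, $1/0=\infty$ and $1/\infty=0$. Directly from the definitions,
\begin{equation}\label{eq:dual}
 R_t(A)\ge r\quad\text{if and only if}\quad T_r(A)\le t .
\end{equation}
Finally, let
\[
 \Lambda(\lambda)=\Lambda_\xi(\lambda\phi\bar\beta)\qquad\text{and}\qquad
 \Lambda^*(x)=\sup_{\lambda\in\mathbb R}\{\lambda x-\Lambda(\lambda)\},
\]
and write $\bar A$ and $A^\circ$ for the closure and the interior of $A$.

\begin{theorem}\label{thm:main}
In the model above, let $A\subset\mathbb R$ be measurable, and put $I_*=\inf_{x\in\bar A}\Lambda^*(x)$ and $I^*=\inf_{x\in A^\circ}\Lambda^*(x)$. Then, almost surely,
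\begin{equation}\label{eq:T}
 I_*\le\liminf_{r\to\infty}\frac{\log T_r(A)}{r}\le\limsup_{r\to\infty}\frac{\log T_r(A)}{r}\le I^*
\end{equation}
and
\begin{equation}\label{eq:R}
 \frac1{I^*}\le\liminf_{t\to\infty}\frac{R_t(A)}{\log t}\le\limsup_{t\to\infty}\frac{R_t(A)}{\log t}\le\frac1{I_*}.
\end{equation}
\end{theorem}

\begin{remark}
This is Theorem 2.2 of \citet{GG}, in the numbering of the arXiv version, with two hypotheses omitted. One is $\phi\ne0$. The other is the steepness condition that $|\frac{d}{d\lambda}\Lambda_\xi(\lambda\bar\beta)|\to\infty$ as $|\lambda|\to\infty$, which forces $\bar\beta\cdot\xi(0)$ to be unbounded both above and below.
\end{remark}

\begin{example}
If the capacity per customer is kept $C_p$ units above the mean, latency corresponds to $A=(C_p,\infty)$. Suppose that $\phi\bar\beta\cdot\xi(0)$ takes the values $\pm1$ with equal probability, so that steepness fails. For $0<C_p<1$ we have $I_*=I^*=\Lambda^*(C_p)$, and therefore
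\[
 \lim_{r\to\infty}\frac{\log T_r(A)}{r}=\frac{1+C_p}{2}\log(1+C_p)+\frac{1-C_p}{2}\log(1-C_p)\qquad\text{a.s.}
\]
\end{example}

Before turning to the proof we describe where its ingredients come from. Laws of this kind originate with \citet{ER}, and \citet{Book} gave a version for weighted sums. For i.i.d.\ sequences the law for long strange segments is Theorem 3.2.1 of \citet{DZ}, and the two Borel--Cantelli arguments in Section~\ref{sec:proof} are the ones used there. Stationary moving averages were treated by \citet{MRS} for heavy-tailed innovations and by \citet{GS} for light-tailed ones. To bound $T_r$ from above, both \citet{GS} and \citet{GG} discard a remainder by a Chernoff bound, as we shall. What they retain is still a weighted sum, which needs a large deviation principle of its own.

Replacing a moving average by $\phi$ times its innovations is also a familiar idea; see \citet{PS}, and \citet{BD} for the corresponding large deviation principle. So is the use of exponential bounds to show that weighted sums tend to zero almost surely when the squared weights add up to $o(1/\log l)$; see \citet{Chow} and \citet{Stout}. Our observation is that the entire difference between $\bar X(k,l)$ and an i.i.d.\ average is a sum of this kind.

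Informally, the growth of the population is harmless for the following reason. Over a segment of length $n$ ending at time $l$, the population changes by a fraction of order $n/l$, apart from rounding. Treating it as constant therefore causes an error whose variance is of order $n^{-1}(n/l)^2\le1/l$. For the early segments, where $n$ is comparable to $l$, an error of this size does alter the large deviation rate. But only $l$ segments end at time $l$, so a tail bound of order $l^{-3}$ for the error is all that the strong law requires.

\section{Uniform Comparison with an I.I.D.\ Sequence}\label{sec:compare}

Let $\zeta(j)=\bar\beta\cdot\xi(j)$. The variables $\phi\zeta(j)$ are i.i.d.\ with log-moment generating function $\Lambda$. Denote their average over a segment, and its difference from the workload average, by
\[
 \bar Y(k,l)=\frac1{l-k}\sum_{j=k+1}^l\phi\zeta(j)\qquad\text{and}\qquad D(k,l)=\bar X(k,l)-\bar Y(k,l).
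\]

\begin{theorem}\label{thm:compare}
In the model of Section~\ref{sec:model}, for every $\gamma>0$,
\[
 \lim_{l\to\infty}\ \max_{0\le k\le l-\gamma^{-1}\log l}|D(k,l)|=0\qquad\text{a.s.}
\]
\end{theorem}

\begin{proof}
Write $n=l-k$. Throughout this section, $O(\cdot)$ and $o(\cdot)$ refer to $l\to\infty$ and are uniform over $\gamma^{-1}\log l\le n\le l$.

Let $\bar w$ be the mean of $\lfloor t^\alpha\rfloor$ over the segment $(k,l)$. Define two probability vectors on $\mathbb Z$, both vanishing off the segment, by
\[
 u(t)=\frac1n\quad\text{and}\quad p(t)=\frac{\lfloor t^\alpha\rfloor}{n\bar w}\qquad\text{for }k<t\le l.
\]
The segment involves $m=Cn\bar w$ noise variables. If $\bar\varepsilon$ is their average, then $\bar X(k,l)=\sum_tp(t)\sum_s\phi_s\zeta(t-s)+\bar\varepsilon$. The series converges absolutely almost surely, because $E|\zeta(0)|$ and $\sum_s|\phi_s|$ are finite. Collecting terms gives
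\begin{equation}\label{eq:D}
 D(k,l)=\sum_{j\in\mathbb Z}a_j\zeta(j)+\bar\varepsilon,\qquad\text{where}\quad a_j=\sum_s\phi_s\big(p(j+s)-u(j)\big).
\end{equation}
Lemma~\ref{lem:coef} below checks that these deterministic coefficients satisfy
\begin{equation}\label{eq:coef}
 \sup_j|a_j|=O\Big(\frac1{\log l}\Big)\qquad\text{and}\qquad\sum_ja_j^2+\frac1m=o\Big(\frac1{\log l}\Big).
\end{equation}

Fix $\delta>0$ and put $h=(4/\delta)\log l$. By \eqref{eq:coef}, the numbers $ha_j$ stay in a fixed bounded interval, and $h/m\to0$. Let $\Lambda_\zeta$ be the log-moment generating function of $\zeta(0)$. It is smooth on $\mathbb R$, the function $\Lambda_\varepsilon$ is smooth near $0$, and both vanish at $0$ together with their first derivatives. By Taylor's theorem there is therefore a constant $\kappa$, not depending on $j$, $k$ or $l$, such that for all large $l$
\[
 \Lambda_\zeta(\pm ha_j)\le\kappa h^2a_j^2\qquad\text{and}\qquad\Lambda_\varepsilon(\pm h/m)\le\kappa h^2/m^2 .
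\]
Using independence, and Fatou's lemma for the infinite sum in \eqref{eq:D}, we get
\begin{align*}
 \log E\big[e^{\pm hD(k,l)}\big]&\le\sum_j\Lambda_\zeta(\pm ha_j)+m\Lambda_\varepsilon(\pm h/m)\\
 &\le\kappa h^2\Big(\sum_ja_j^2+\frac1m\Big)=o(\log l).
\end{align*}
For large $l$ both expectations are thus at most $l$, and Markov's inequality gives
\[
 P\big[|D(k,l)|>\delta\big]\le2le^{-h\delta}=2l^{-3}.
\]
There are at most $l$ values of $k$ for each $l$, and $\sum_l l^{-2}<\infty$. By the Borel--Cantelli lemma, the maximum in the theorem is almost surely at most $\delta$ for all large $l$. Now let $\delta\to0$ along a sequence.
\end{proof}

\begin{lemma}\label{lem:coef}
The estimates \eqref{eq:coef} hold uniformly over $\gamma^{-1}\log l\le n\le l$.
\end{lemma}

\begin{proof}
At least half of the times in the segment exceed $l/2$, and $\lfloor t^\alpha\rfloor\ge t^\alpha/2$ for $t\ge1$. Hence $\bar w\ge2^{-\alpha-2}l^\alpha$. In particular $1/m=O(l^{-\alpha})=o(1/\log l)$.

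On the segment, $\lfloor t^\alpha\rfloor$ lies between $k^\alpha-1$ and $l^\alpha$, and so does $\bar w$. Also $1-x^\alpha\le1-x^{\alpha+1}\le(\alpha+1)(1-x)$ for $0\le x\le1$. Taking $x=k/l$, we obtain
\[
 \sup_t|p(t)-u(t)|\le\frac{l^\alpha-k^\alpha+1}{n\bar w}=\frac1n\,O\Big(\frac nl+l^{-\alpha}\Big).
\]
It follows that $\sup_tp(t)=O(1/n)$, and so $\sup_j|a_j|=O(1/n)=O(1/\log l)$.

It also follows that $\sum_t|p(t)-u(t)|=O(n/l)+o(1)$. Since $\sum_j|u(j+s)-u(j)|=2\min(|s|/n,1)$, the triangle inequality gives
\[
 \sum_j|a_j|\le\sum_s|\phi_s|\Big(\sum_t|p(t)-u(t)|+2\min\big(|s|/n,1\big)\Big)=O\Big(\frac nl\Big)+o(1),
\]
where the last step uses dominated convergence and $n\ge\gamma^{-1}\log l\to\infty$. Therefore
\[
 \sum_ja_j^2\le\sup_j|a_j|\sum_j|a_j|=O\Big(\frac1l\Big)+o\Big(\frac1n\Big)=o\Big(\frac1{\log l}\Big).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

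We use Cram\'er's theorem for the i.i.d.\ variables $\phi\zeta(j)$ in the following form \citep[Theorem 2.2.3 and the remarks after it]{DZ}. For closed $F\subset\mathbb R$ and every $n\ge1$,
\begin{equation}\label{eq:cramer:up}
 P\big[\bar Y(0,n)\in F\big]\le2\exp\Big\{-n\inf_{x\in F}\Lambda^*(x)\Big\},
\end{equation}
and for open $G\subset\mathbb R$,
\begin{equation}\label{eq:cramer:low}
 \liminf_{n\to\infty}\frac1n\log P\big[\bar Y(0,n)\in G\big]\ge-\inf_{x\in G}\Lambda^*(x).
\end{equation}
Neither bound requires steepness or non-degeneracy.

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $\gamma>0$, consider the family of segments
\[
 \mathcal S_r=\big\{(k,l):\ 0\le k\le l-r,\ l\le e^{\gamma r}\big\}.
\]
Then $T_r(A)\le e^{\gamma r}$ exactly when $\bar X(k,l)\in A$ for some $(k,l)\in\mathcal S_r$. Every segment in $\mathcal S_r$ has $l\ge r$ and $l-k\ge\gamma^{-1}\log l$, so Theorem~\ref{thm:compare} gives
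\begin{equation}\label{eq:close}
 \lim_{r\to\infty}\ \max_{(k,l)\in\mathcal S_r}\big|\bar X(k,l)-\bar Y(k,l)\big|=0\qquad\text{a.s.}
\end{equation}

Suppose first that $0<\gamma<I_*$, and choose $b\in(\gamma,I_*)$. The set $\{\Lambda^*\le b\}$ is compact, since $\Lambda^*$ is lower semicontinuous and $\Lambda^*(x)\ge|x|-\max\{\Lambda(1),\Lambda(-1)\}$. It is disjoint from $\bar A$, and hence from the closed set $F=\{x:\operatorname{dist}(x,A)\le\delta\}$ for some $\delta>0$. The family $\mathcal S_r$ contains at most $e^{\gamma r}$ segments of each length, so by \eqref{eq:cramer:up}
\[
 P\big[\bar Y(k,l)\in F\text{ for some }(k,l)\in\mathcal S_r\big]\le e^{\gamma r}\sum_{n\ge r}2e^{-bn}=\frac{2e^{-(b-\gamma)r}}{1-e^{-b}}.
\]
This is summable in $r$. The Borel--Cantelli lemma and \eqref{eq:close} show that, almost surely,
\begin{equation}\label{eq:late}
 T_r(A)>e^{\gamma r}\qquad\text{for all large }r.
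\end{equation}

Suppose next that $\gamma>I^*$, and choose $b\in(I^*,\gamma)$. There are $x\in A^\circ$ and $\delta>0$ such that $\Lambda^*(x)<b$ and $(x-2\delta,x+2\delta)\subset A$. Let $G=(x-\delta,x+\delta)$. The family $\mathcal S_r$ contains $\lfloor e^{\gamma r}/r\rfloor$ disjoint segments of length $r$, and the averages $\bar Y$ over these are independent. By \eqref{eq:cramer:low}, for large $r$ each of these averages lies in $G$ with probability at least $e^{-br}$. Thus
\[
 P\big[\bar Y(k,l)\notin G\text{ for all }(k,l)\in\mathcal S_r\big]\le\exp\big\{-\lfloor e^{\gamma r}/r\rfloor e^{-br}\big\},
\]
which is again summable. The Borel--Cantelli lemma and \eqref{eq:close} show that, almost surely,
\begin{equation}\label{eq:early}
 T_r(A)\le e^{\gamma r}\qquad\text{for all large }r.
\end{equation}

By \eqref{eq:dual}, for all large $t$, \eqref{eq:late} implies $R_t(A)<\lceil\gamma^{-1}\log t\rceil$ and \eqref{eq:early} implies $R_t(A)\ge\lfloor\gamma^{-1}\log t\rfloor$. Letting $\gamma\uparrow I_*$ along a sequence in the first case, and $\gamma\downarrow I^*$ in the second, we obtain \eqref{eq:T} and \eqref{eq:R}. The first case is empty when $I_*=0$ and the second when $I^*=\infty$, but then the corresponding bounds hold trivially.
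\end{proof}

\begin{thebibliography}{99}

\bibitem[Book(1973)]{Book}
Book, S.~A., 1973. The Erd\H{o}s--R\'enyi new law of large numbers for weighted sums. Proc. Amer. Math. Soc. 38, 165--171.

\bibitem[Burton and Dehling(1990)]{BD}
Burton, R.~M., Dehling, H., 1990. Large deviations for some weakly dependent random processes. Statist. Probab. Lett. 9, 397--401.

\bibitem[Chow(1966)]{Chow}
Chow, Y.~S., 1966. Some convergence theorems for independent random variables. Ann. Math. Statist. 37, 1482--1493.

\bibitem[Dembo and Zeitouni(1998)]{DZ}
Dembo, A., Zeitouni, O., 1998. Large Deviations Techniques and Applications, 2nd edition. Springer, New York.

\bibitem[Erd\H{o}s and R\'enyi(1970)]{ER}
Erd\H{o}s, P., R\'enyi, A., 1970. On a new law of large numbers. J. Analyse Math. 23, 103--111.

\bibitem[Ghosh and Ghosh(2012)]{GG}
Ghosh, Souvik, Ghosh, Soumyadip, 2012. A strong law for the rate of growth of long latency periods in a cloud computing service. Adv. Appl. Probab. 44, 995--1017. arXiv:1010.3619.

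\bibitem[Ghosh and Samorodnitsky(2010)]{GS}
Ghosh, S., Samorodnitsky, G., 2010. Long strange segments, ruin probabilities and the effect of memory on moving average processes. Stochastic Process. Appl. 120, 2302--2330. arXiv:1002.2751.

\bibitem[Mansfield et~al.(2001)]{MRS}
Mansfield, P., Rachev, S.~T., Samorodnitsky, G., 2001. Long strange segments of a stochastic process. Ann. Appl. Probab. 11, 878--921.

\bibitem[Phillips and Solo(1992)]{PS}
Phillips, P.~C.~B., Solo, V., 1992. Asymptotics for linear processes. Ann. Statist. 20, 971--1001.

\bibitem[Stout(1968)]{Stout}
Stout, W.~F., 1968. Some results on the complete and almost sure convergence of linear combinations of independent random variables and martingale differences. Ann. Math. Statist. 39, 1549--1562.

\end{thebibliography}

\end{document}
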